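# Sampling Limits for the Identification of Multiple-Attractor Dynamical Systems from Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dynamical System (DS) with several attractors can be clustered through a graph Laplacian once its unlabeled position-velocity samples have been linked into trajectories. We study how fast one must sample, in the worst case, for this linking to be possible. The data are noise-free samples of at most $K\ge2$ trajectories of duration at most $T$, with their last samples flagged. The vector field, in dimension $d\ge2$, is bounded and has $r$ bounded derivatives and Lipschitz constant at most 1. No separation between trajectories is assumed.

We prove that the velocity-augmented kernel of Fichera and Billard needs a frequency of order at least $e^{T/2}$, however it is tuned. The exact order is $e^{T/3}$ for the best translation-invariant pairwise kernel (if $r\ge2$), and $e^{T/(r+1)}$ for clustering by an arbitrary algorithm. Flagging the first samples as well does not help such kernels, but it removes the exponential for a global algorithm: a sequence of assignment problems recovers every trajectory at frequency $O((K(1+T))^{1/r})$. For fixed, sufficiently large $T$, aliasing examples show that $K^{1/r}$ is optimal for $d\ge3$, and optimal up to a logarithm for $d=2$. For planar Lipschitz fields the exact order is $K/\log K$.

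## 1. Introduction

Dynamical Systems $\dot x=f(x)$ are a common way to encode motions learned from demonstration. A DS with several attractors encodes several motions at once, and each sample must be assigned to its attractor before a stable model can be fitted. The assignment is easy when the samples come grouped into trajectories. When they carry neither a trajectory label nor a time stamp, it depends on deciding which sample follows which.

### 1.1 Identifying Multiple Attractors from Unlabeled Samples

Fichera and Billard (2022) represent such data by a graph with one path per trajectory, in which the paths leading to the same attractor are joined at their ends. The null space of the graph Laplacian gives the clusters, and further eigenvectors straighten the trajectories. Gupta et al. (2022) develop this embedding for high-dimensional demonstrations.

These guarantees begin once the graph is correct. Fichera and Billard build the graph by thresholding a kernel on pairs of samples. They choose the sampling frequency example by example, and they report that clustering breaks down when the kernel produces the wrong edges. This leaves open how high the frequency must be, and how much a better kernel or a different algorithm could lower it.

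### 1.2 Sampling Theorems and Data Without Labels

Zeng, Yue et al. (2022) prove a Nyquist-type theorem for recovering a vector field from its discrete flow map. That map is given in their setting, whereas its restriction to the samples is our unknown. Huang and Schneider (2009) and Zeng, Bao et al. (2023) fit dynamics to data without time labels. Two recent preprints (arXiv:2612.34155 and arXiv:2612.36014) give minimax rates for estimating a velocity field from snapshots of particles. They measure the error in the field, while we ask for the exact links.

The work closest to our analysis of kernels is that of Greengard and Stucchio (2009) on curve reconstruction. They show that tangent data allow samples at spacing $h$ to resolve curves at distance of order $h^2$. The scale $h^2$ in Theorem 5 is theirs.

Our algorithm combines classical collocation formulas (Hairer et al., 1993) with least-squares assignment, which is standard in particle tracking (Crocker and Grier, 1996; Agueh et al., 2015). Its analysis uses the principle that a map close to the identity in the Lipschitz sense has no short nontrivial cycles (Yorke, 1969; Busenberg et al., 1989). The form we need is related to the $n$-cyclic monotonicity of small rotations (Asplund, 1970).

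### 1.3 Limits of Graph Reconstruction

The table summarizes our results. Time is measured in units of the inverse Lipschitz constant, and constant factors are omitted.

| Method | Frequency | Status |
|---|---|---|
| Best rule based on distance, speeds and chord angles | $e^{T/2}$ | necessary and sufficient (Thm. 5) |
| Best translation-invariant pairwise rule, $r\ge2$ | $e^{T/3}$ | necessary and sufficient (Thm. 5) |
| Best clustering algorithm | $e^{T/(r+1)}$ | necessary and sufficient (Thm. 4) |
| Repeated assignment, first samples flagged | $(K(1+T))^{1/r}$ | sufficient (Thm. 8); lower bounds in Thm. 10 |

The velocity-augmented kernel is among the rules of the first row. In the last row, trajectories with different attractors may be exponentially close, far closer than the error with which one step can be predicted. They can still be told apart, because neighboring trajectories have almost the same prediction error. Ambiguity returns only when there are enough nearby samples to form a ring that can turn by one position unnoticed, as in the wagon-wheel effect.

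## 2. Problem Formulation

Fix integers $d\ge2$ and $r\ge1$, and a number $B\ge B_0(d,r)$, where $B_0$ is specified below. The letters $c,C$ denote positive constants that depend only on $d,r,B$ and may change from line to line. The sampling period $h$ is always smaller than such a constant, and $K\ge2$.

Write $\varphi_t$ for the flow of $f$ and $S=\varphi_h$. An *experiment* consists of a smooth field $f$ on $\mathbb R^d$ and at most $K$ sampled trajectories $x,Sx,\dots,S^px$, each of duration $ph\le T$, with the following properties.

- **(A1)** Everywhere, $\|Df\|\le1$, $|f|\le B$, and $\|D^jf\|\le B$ for $2\le j\le r$.
- **(A2)** All samples are distinct. Every first sample is at distance at least 1 from every last sample.
- **(A3)** The forward orbit of each last sample converges to an asymptotically stable equilibrium, its *attractor*, and stays within distance 1 of it. Distinct attractors are at least 5 apart.

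Let $X$ be the set of samples and $M=|X|$. By (A2), no sample has zero velocity and each trajectory has more than $r$ samples.

The *data* are the unordered set $\{(x,f(x)):x\in X\}$, with the last samples flagged. These flags play the role of the zero-velocity filter of Fichera and Billard. The *marked data* also flag the first samples, without saying which first sample belongs to which last one.

The *clustering* is the partition of $X$ by attractor. The *successor map* is the bijection $S:X^-\to X^+$, where $X^-$ omits the last samples and $X^+$ omits the first ones. It gives the paths of the graph. It also gives the clustering, since two last samples share an attractor exactly when their distance is at most 2. We say that the data *determine* one of these objects if it is the same for any two experiments with the same data.

Grönwall's inequality gives, for $|t|\le1$,

$$|\varphi_tx-\varphi_tx'-(x-x')|\le2|t|\,|x-x'|,\tag{1}$$

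$$|\varphi_tx-x-tf(x)|\le t^2|f(x)|.\tag{2}$$

If two samples $x,x'$ have different attractors, then $\varphi_T(Sx)$ and $\varphi_Tx'$ are at least 3 apart. Hence

$$|Sx-x'|\ge3e^{-T}.\tag{3}$$

Most of our examples are perturbations of one field. Choose a smooth nondecreasing function $\chi$, equal to 0 on $(-\infty,0]$ and to 1 on $[2,\infty)$, with $\chi'\le1$, $\chi(1)=\frac12$ and $\chi'(1)>0$. In coordinates $(\xi,y_1,\dots,y_{d-1})$, with basis $e_0,\dots,e_{d-1}$, define $f_0$ by

$$\dot\xi=1-2\chi(\xi/2-d),\qquad \dot y_j=\chi(\xi-2j+2)\sin y_j .$$

Then $f_0=e_0$ on $\{\xi\le0\}$, and the points $x^*_\pm=(2d+2,\pm\pi,\pi,\dots,\pi)$ are hyperbolic sinks. Set $B_0=1+\|f_0\|_{C^r}$, where a $C^k$ norm is the largest supremum norm of a derivative of order at most $k$.

**Lemma 1.** *If $u$ is smooth and supported in $\{\xi\le0\}$, with $\|u\|_{C^r}\le1$, then $f_0+u$ satisfies (A1). Consider an orbit that starts at $\xi=0$ with $0<|y_1|\le4$ and $|y_j-\pi|\le1$ for $j\ge2$. It converges to $x^*_{\operatorname{sign}y_1}$ and is within distance 1 of that point at all times $t\ge\log(1/|y_1|)+C$.*

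*Proof.* The functions $\chi(\xi/2-d)$ and $\chi(\xi-2j+2)$ vary on disjoint intervals. At each point the rows of $Df_0$ therefore have disjoint supports, and each has norm at most 1. So $\|Df_0\|\le1$, and $Df_0=0$ on the support of $u$.

Along the orbit, $\xi$ increases to $2d+2$, and $\cot(y_j/2)$ is multiplied by a positive factor at most $e^{2d-t}$. This gives the second claim. ∎

In the examples built on $f_0$, every coordinate $y_j$ that is not mentioned equals $\pi$.

## 3. Generating the Graph Without Marked First Samples

We first find the limit for arbitrary algorithms, and then compare kernels with it.

### 3.1 A Test on Tuples of Samples

Let $I$ be either $I_+=\{0,\dots,r\}$ or $I_-=\{-r,\dots,0\}$, and let $\ell_i$, $i\in I$, be the Lagrange polynomials for these nodes. For $1\le j\le r$ put $b^I_{ji}=\int_0^j\ell_i$ and

$$E^I_j(x)=S^jx-x-h\sum_{i\in I}b^I_{ji}f(S^ix).$$

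**Lemma 2.** *There is a constant $A$ such that $|E^I_j(x)|\le Ah^{r+1}|f(x)|$ and $\|DE^I_j(x)\|\le Ah^r$ for all $x\in\mathbb R^d$.*

*Proof.* The functional $u\mapsto\int_0^{jh}u-h\sum_i b^I_{ji}u(ih)$ vanishes on polynomials of degree at most $r$. By Taylor's theorem, it is bounded by $Ch^{k+1}\sup_{|t|\le rh}|u^{(k)}(t)|$ for each $0\le k\le r$.

Let $F=(f\cdot\nabla)^{r-1}f$. By (A1), $DF$ is bounded. For $u(t)=f(\varphi_tx)$ we have

$$u^{(r)}=DF(\varphi_tx)f(\varphi_tx),\qquad (D_xu)^{(r-1)}=DF(\varphi_tx)D\varphi_t(x).$$

Apply the bound to $u$ with $k=r$ and to $D_xu$ with $k=r-1$. ∎

Call a tuple of samples $(x_0,\dots,x_r)$ *consistent* if

$$\Big|x_j-x_0-h\sum_{i=0}^rb^{I_+}_{ji}f(x_i)\Big|\le Ah^{r+1}|f(x_0)|\qquad(1\le j\le r).$$

Call $(x,x')$ a *candidate* if $x$ and $x'$ are consecutive entries of a consistent tuple. The candidates can be listed from the data with $M^{r+1}$ tests.

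**Lemma 3.** *Every pair $(x,Sx)$ with $x\in X^-$ is a candidate. Every candidate $(x,x')$ satisfies $|x'-Sx|\le Ch^{r+1}|f(x)|$.*

*Proof.* Any $r+1$ consecutive samples are consistent by Lemma 2, which proves the first claim.

For a consistent tuple, let $\delta=\max_j|x_j-S^jx_0|$. Lemma 2 gives $\delta\le2Ah^{r+1}|f(x_0)|+Ch\delta$, so $\delta\le4Ah^{r+1}|f(x_0)|$. By (1) and (2), it follows that $|x_{j+1}-Sx_j|\le3\delta$ and $|f(x_j)|\ge\frac12|f(x_0)|$. ∎

**Theorem 4.** *If $e^Th^{r+1}\le c$, the clustering can be computed from the data in $O(M^{r+1})$ operations. If $e^Th^{r+1}\ge C$, the data do not determine the clustering, even for two trajectories.*

*Proof.* In the first case, join all candidates, and join last samples at distance at most 2. By Lemma 3 and (3), the connected components are the clusters.

In the second case, let $\beta$ be a smooth function supported in $(-1,0)$ with integral 1. Put $\delta=ch^{r+1}$ and

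$$f_\pm=f_0\pm\frac\delta h\,\beta(\xi/h)\,e_1 .$$

For small $c$, Lemma 1 applies to both fields. Under $f_\pm$, start one trajectory at $(\xi,y_1)=(-Jh,0)$ and another at $(0,\mp\delta)$. The first passes through $(-h,0)$ and then $(0,\pm\delta)$.

Stop each trajectory a time $t_1\in h\mathbb Z$ after it passes $\xi=0$. By Lemma 1, (A3) holds for some $t_1\le(r+1)\log(1/h)+C$. By hypothesis we can choose $J\ge1$ with $Jh+t_1\le T$.

The two experiments have the same samples, velocities and last samples. The $J$ samples with $\xi<0$ belong to $x^*_+$ in one experiment and to $x^*_-$ in the other. ∎

### 3.2 Limits of Pairwise Kernels

A *pairwise rule* decides whether to join $(x,v)$ and $(x',v')$ from $x'-x$, $v$ and $v'$ alone. Every thresholded translation-invariant kernel is such a rule. The rule is *angular* if it uses only

$$|x'-x|,\quad|v|,\quad|v'|,\quad\langle x'-x,v\rangle,\quad\langle x'-x,v'\rangle.\tag{4}$$

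The velocity-augmented kernel is angular for every choice of its hyperparameters. A rule is *valid* on an experiment if it joins all consecutive samples and never joins samples with different attractors. Any rule that produces the graph of Fichera and Billard is valid.

**Theorem 5.**

*(a) If $e^Th^2\ge C$, there is an experiment on which no angular rule is valid. If $e^Th^2\le c$, one angular rule is valid on all experiments.*

*(b) If $e^Th^3\ge C$, there is an experiment on which no pairwise rule is valid. If $r\ge2$ and $e^Th^3\le c$, one pairwise rule is valid on all experiments.*

*The negative statements also hold for rules that can see which samples are first or last.*

*Proof.* See Appendix A. ∎

A single experiment defeats all rules of the given type, so tuning the kernel on the data cannot help. The optimal rule in (b) uses only $\langle v,v'\rangle$ in addition to (4). Beyond that addition, smoothness brings no further gain in the exponent.

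## 4. Generating the Graph with Marked First Samples

The example in Theorem 4 hides the place where a trajectory begins. With marked data both $X^-$ and $X^+$ are known, so any two possible successor maps differ by a permutation. We show that the nontrivial cycles of this permutation would have to be long.

### 4.1 Reconstruction by Repeated Assignment

Cut each trajectory into time intervals of length at most $\frac14$, and call the samples in one interval a *pass*. There are at most $K(1+4T)$ passes.

**Lemma 6.** *If $x\in X$ and $Rh\le\frac12$, at most $(6R+1)K(1+4T)$ samples lie within distance $Rh|f(x)|$ of $x$.*

*Proof.* Speeds in this ball are at least $\frac12|f(x)|$. If $x'$ and $\varphi_tx'$ lie in the ball and in the same pass, then (2) gives

$$2Rh|f(x)|\ge|\varphi_tx'-x'|\ge\tfrac34|t|\,|f(x')|.$$

Thus $|t|\le6Rh$, and each pass contributes at most $6R+1$ samples. ∎

Put $m=\lfloor7K(1+4T)\rfloor$. Let $\Gamma$ be the bipartite graph with left side $X^-$, right side $X^+$, and the candidates as edges. By Lemma 3, $S$ is a perfect matching of $\Gamma$.

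**Lemma 7.** *If $mh^r\le c$, each component of $\Gamma$ has at most $m$ left vertices, and they are within distance $Bh$ of one another.*

*Proof.* Call two left vertices adjacent if they share a right neighbor. By Lemma 3 and (1), adjacent vertices satisfy

$$|x-x'|\le Ch^{r+1}\big(|f(x)|+|f(x')|\big).$$

Since $|f(x')|\le|f(x)|+|x-x'|$, we get $|x-x'|\le\eta|f(x)|$ with $\eta=Ch^{r+1}$. A vertex at most $m$ steps from $x$ is therefore within distance

$$\big((1+\eta)^m-1\big)|f(x)|\le h|f(x)|$$

of $x$. A component with more than $m$ left vertices would contain $m+1$ such vertices, contrary to Lemma 6. ∎

Assign the node set $I_-$ to a component if one of its left vertices is within distance $\frac12$ of a last sample. Assign $I_+$ to the other components. For a perfect matching $\sigma$ of $\Gamma$ and $x\in X^-$, define

$$P_\sigma(x)=x+h\sum_{i\in I}b^I_{1i}f(\sigma^ix),$$

where $I$ is the node set of the component of $x$.

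The iterates in this formula exist under the hypothesis of Lemma 7. Each step of $\sigma$ has length at most $3Bh$. If $I=I_+$, then $x$ is more than $\frac12$ from every last sample. If $I=I_-$, then $x$ is at least $\frac12-Bh$ from every first sample, by (A2).

> **Algorithm 1.** Build $\Gamma$ and choose any perfect matching $\sigma$. Replace $\sigma$ by a perfect matching $\sigma'$ of $\Gamma$ that minimizes $\sum_{x\in X^-}|\sigma'x-P_\sigma(x)|^2$. Repeat until $\sigma'=\sigma$.

**Theorem 8.** *If $K(1+T)h^r\le c$, Algorithm 1 recovers the successor map, and hence the clustering, from the marked data. It solves at most $2+\log_2(\sqrt M/\Delta)$ assignment problems, where $\Delta$ is the smallest distance between two samples.*

*Proof.* Use the $\ell^2$ norm and inner product on maps $X^-\to\mathbb R^d$. Put

$$w=\sigma'-S,\qquad e=P_\sigma-P_S,\qquad E=S-P_S .$$

Comparing the cost of $\sigma'$ with that of $S$ gives $\|w+E-e\|^2\le\|E-e\|^2$, that is,

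$$\|w\|^2\le2\langle w,e\rangle-2\langle w,E\rangle.\tag{5}$$

*The quadrature error cancels along cycles.* Let $O$ be a cycle of the permutation $\alpha=S^{-1}\sigma'$ of $X^-$. The vertices $x$ and $\alpha x$ share the neighbor $\sigma'x$, so $O$ lies in one component. Hence $|O|\le m$, and $E=E^I_1$ on $O$ for a single node set $I$.

Since $w(x)=S\alpha x-Sx$, we have $\sum_Ow=0$. By (1), we also have $\operatorname{diam}O\le2\sum_O|w|$. For any $x_0\in O$, Lemma 2 now gives

$$\Big|\sum_O\langle w,E\rangle\Big|=\Big|\sum_O\langle w,E-E(x_0)\rangle\Big|\le2Ah^r\Big(\sum_O|w|\Big)^2\le2Amh^r\sum_O|w|^2 .$$

Choose $c$ so that $8Amh^r\le1$. Summing over the cycles and using (5), we obtain $\|w\|\le4\|e\|$.

*Errors in the previous matching are damped.* For $1\le i\le r$, telescoping and (1) give

$$|\sigma^ix-S^ix|\le2\sum_{j=0}^{i-1}|(\sigma-S)(\sigma^jx)|.$$

For negative powers, put $x'=\sigma^{-i}x$ and use $|\sigma^{-i}x-S^{-i}x|\le2|\sigma^ix'-S^ix'|$. Each power of $\sigma$ is injective on its domain, and $f$ is 1-Lipschitz. Therefore $\|e\|\le Ch\|\sigma-S\|$.

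Together, the two estimates give $\|\sigma'-S\|\le\frac12\|\sigma-S\|$. In particular, $\sigma'=\sigma$ holds exactly when $\sigma=S$. Initially $\|\sigma-S\|\le\sqrt M$, and every matching other than $S$ has $\|\sigma-S\|\ge\Delta$. This bounds the number of rounds. ∎

The separation $\Delta$ affects the running time but not the required frequency.

### 4.2 Aliasing

We now construct different experiments with the same marked data. The tool is a change of coordinates that permutes some samples and respects their velocities.

**Lemma 9.** *There is a constant $\varepsilon_0>0$ with the following property. In an experiment, let $U$ be an open convex set that contains no first sample and is at distance more than 1 from the attractors. Suppose that $|f|\le1$ and $\|D^jf\|\le\frac12$ on $U$ for $1\le j\le r+1$.*

*Let $\alpha$ be a permutation of $Z=X\cap U$, and let the open balls of radius $\rho\le1$ around the points of $Z$ be disjoint and contained in $U$. Suppose that $\Psi$ is smooth, that $\Psi-\mathrm{id}$ has compact support in $U$, and that for all $x\in Z$*

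$$\|\Psi-\mathrm{id}\|_{C^{r+1}}\le\varepsilon_0,\qquad|\Psi x-\alpha x|\le\varepsilon_0\rho^{r+1},\qquad|D\Psi(x)f(x)-f(\alpha x)|\le\varepsilon_0\rho^r|f(x)|.\tag{6}$$

*Then replacing each $x\in Z$ by $\alpha x$ in the trajectories gives the trajectories of an experiment with the same marked data.*

*Proof.* See Appendix B. ∎

The two successor maps differ if $\alpha\ne\mathrm{id}$. The two clusterings differ if some $x$ and $\alpha x$ have different attractors.

**Theorem 10.**

*(a) Suppose that $d\ge3$ and $K\ge Ch^{-r}$, or that $d=2$ and $K\ge Ch^{-r}\log(1/h)$. If $T\ge C$, the marked data do not determine the successor map. If $T\ge C\log(1/h)$, they do not determine the clustering.*

*(b) Suppose that $d\ge5$, $T\ge C\log(1/h)$ and $KT\ge Ch^{-r}\log(1/h)$. Then the marked data do not determine the clustering.*

*Proof.* See Appendix C. ∎

For $d\ge3$ and fixed large $T$, Theorems 8 and 10 show that the critical frequency for recovering the trajectories has order exactly $K^{1/r}$. Part (b) applies even to $K=2$. For $d\ge5$ it shows that the product $KT$ in Theorem 8 is correct up to a logarithm.

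### 4.3 Planar Lipschitz Systems

The planar example uses a logarithmic factor more trajectories than the others. For Lipschitz fields this factor is necessary.

**Theorem 11.** *Let $d=2$ and $r=1$. If $K(1+T)\le c\,h^{-1}\log(1/h)$, the marked data determine the successor map.*

*Proof.* See Appendix D. ∎

With Theorem 10(a), the critical frequency in this case has order $K/\log K$ for fixed large $T$.

## 5. Discussion & Conclusion

The graph construction of Fichera and Billard can be improved only by a limited amount on unmarked data. A better pairwise kernel lowers the exponent of the required frequency to $T/3$ at best, and no algorithm lowers it below $T/(r+1)$. Recording where trajectories begin makes a polynomial frequency sufficient, provided that the links are chosen jointly.

All the thresholds are worst-case statements about exact recovery from exact data. We make no claim about noise, and (3) shows that the distances being resolved can be exponentially small. Theorem 10 changes the cluster of only some of the samples on one ring, so it does not exclude approximate clustering. The example in Theorem 4 uses trajectories of different lengths, which the original problem formulation allows.

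Three questions remain open for marked data: the logarithmic gap for $d=2$ and $r\ge2$, the logarithmic gap in Theorem 10(b), and the dependence on $T$ for $d\le4$.

## Appendix A. Proof of Thm. 5 from Sec. 3

Throughout the appendices, $\omega$ is a smooth cutoff in the appropriate dimension. It equals 1 on the ball of radius $\frac13$ and is supported in the open ball of radius $\frac12$.

*Valid rules.* Join two samples if, in one of their two orders,

$$\text{(a)}\quad|x'-x-hv|\le Bh^2,\qquad\qquad\text{(b)}\quad\big|x'-x-\tfrac h2(v+v')\big|\le Ch^3 .$$

Expanding the square shows that the first rule is angular. Consecutive samples pass test (a) by (2). For $r\ge2$ they pass test (b), by the error bound for the trapezoidal rule.

Conversely, test (a) implies $|x'-Sx|\le2Bh^2$. Test (b) implies $|x'-Sx|\le2Ch^3+\frac h2|x'-Sx|$. By (3), neither rule joins different clusters under the stated hypotheses.

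*Counterexamples.* For a small constant $a>0$, choose

$$\text{(a)}\quad p_1(s)=a(s-h/2),\quad p_2(s)=ah/2;\qquad\qquad\text{(b)}\quad p_1(s)=0,\quad p_2(s)=as(h-s).$$

In both cases $\int_0^hp_1=0$. The number $\delta=\int_0^hp_2$ equals $ah^2/2$ in (a) and $ah^3/6$ in (b).

Let $\xi_0,\xi_1,\xi_2$ be multiples of $h$ nearest to $-4,-3,-1$, and set

$$f=f_0+u(\xi)e_1,\qquad u(\xi)=\sum_{i=1}^2(p_i\omega)(\xi-\xi_i).$$

Sample the two trajectories that start at $\xi=\xi_0$ and follow the curves $y_1=\int_0^\xi u\pm\delta/2$ while $\xi\le0$. By Lemma 1 they have different attractors, and they form an experiment when $T\ge\log(1/\delta)+C$.

Now compare two pairs of samples. The first consists of the samples of the upper trajectory at $\xi_1$ and $\xi_1+h$, and it must be joined. The second consists of the upper sample at $\xi_2$ and the lower sample at $\xi_2+h$, and it must not be joined.

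Both pairs have $x'-x=he_0$, and neither contains a first or last sample. The velocities in pair $i$ are $e_0+p_i(0)e_1$ and $e_0+p_i(h)e_1$. In (a) the two pairs have the same quantities (4), and in (b) they have the same velocities. Every rule of the given type treats them alike, so none is valid. ∎

## Appendix B. Proof of Lem. 9 from Sec. 4

For $z\in Z$ put

$$a_z=\alpha z-\Psi z,\qquad L_z=\frac{\big(f(\alpha z)-D\Psi(z)f(z)\big)f(z)^{\mathsf T}}{|f(z)|^2},$$

and define

$$\Phi(x)=\Psi(x)+\sum_{z\in Z}\big(a_z+L_z(x-z)\big)\,\omega\Big(\frac{x-z}\rho\Big).$$

The summands have disjoint supports, and by (6) each has $C^{r+1}$ norm at most $C\varepsilon_0$. For small $\varepsilon_0$, the map $\Phi$ is therefore a diffeomorphism that equals the identity outside a compact subset of $U$. Both $\Phi$ and $\Phi^{-1}$ are within $C\varepsilon_0$ of the identity in $C^{r+1}$. By construction,

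$$\Phi z=\alpha z,\qquad D\Phi(z)f(z)=f(\alpha z)\qquad(z\in Z).\tag{7}$$

Let $g=(D\Phi\,f)\circ\Phi^{-1}$. Outside $U$ we have $g=f$. On the convex set $U$, the chain rule and the $C^{r+1}$ bound on $f$ give $\|g-f\|_{C^r(U)}\le C\varepsilon_0\le\frac12$. So $g$ satisfies (A1), and by (7) it agrees with $f$ on $X$.

The flow of $g$ is $\Phi\circ\varphi_t\circ\Phi^{-1}$. The map $\Phi$ fixes the first samples and a neighborhood of the closed unit ball around each attractor. The images of the original trajectories under $\Phi$ therefore form the required experiment. ∎

## Appendix C. Proof of Thm. 10 from Sec. 4

### Part (a)

Use the field $f_0$. Let $x_c$ have $\xi=-h$, with $y_1=\pi$ for the first claim and $y_1=0$ for the second. We describe $U$, $Z$ and $\Psi$ in the rescaled coordinates $(x-x_c)/h$. Undoing the rescaling leaves $D\Psi$ unchanged and multiplies $\|\Psi-\mathrm{id}\|_{C^{r+1}}$ by at most $h^{-r}$.

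Take $U=\{|\xi|<\frac12,\ |y_j|<3\}$, on which $f_0=e_0$. We will choose a set $Z$ of $n\le K$ points, permuted cyclically by $\Psi$, with $\log n\le C\log(1/h)$. The points will satisfy $|\xi|\le\frac14$ and $|y_1|\ge1/(2n)$, and both signs of $y_1$ will occur.

Start one trajectory one step before each point of $Z$. Then $X\cap U=Z$. By Lemma 1, a duration $C$ suffices for the first choice of $x_c$. For the second choice, a duration $C\log(1/h)$ suffices and both attractors occur. It remains to construct $Z$ and $\Psi$ so that (6) holds with $\alpha=\Psi|_Z$.

**The case $d\ge3$.** Let $n$ be the least even integer above $C_1h^{-r}$. Let $Z$ consist of the points

$$(y_1,y_2)=\tfrac14(\sin\theta_k,\cos\theta_k),\qquad\theta_k=(2k+1)\pi/n,\qquad0\le k<n,$$

with the other rescaled coordinates zero. Let $\Psi$ rotate $(y_1,y_2)$ by the angle $2\pi\omega(x)/n$. It permutes $Z$ cyclically, and $D\Psi\,e_0=e_0$ on $Z$. In rescaled coordinates $\|\Psi-\mathrm{id}\|_{C^{r+1}}\le C/n$. Thus (6) holds for large $C_1$ and any sufficiently small $\rho$.

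**The case $d=2$.** A rotation would now change the velocities, so we use a ring with very flat top and bottom. Let $n$ be the least even integer above $C_1h^{-r}\log(1/h)$, and put $\Lambda=12r\log n\ge8$.

Fix a smooth odd function $G$ with $0\le G\le1$ on $[0,\infty)$ and $G=1$ on $[\frac18,\infty)$. Writing $y=y_1$, consider the auxiliary field

$$V(\xi,y)=\big(y/\Lambda,\ -G(\xi)(1-y^2)\big).$$

Multiply it by a fixed cutoff that is supported in $U$ and equals 1 on $[-\frac13,\frac13]\times[-2,2]$. The $C^{r+1}$ norm of the result is bounded independently of $\Lambda$.

Let $\gamma$ be the orbit with $\gamma(0)=(-\frac14,0)$. With $y=\tanh u$, its equations are $\dot\xi=\Lambda^{-1}\tanh u$ and $\dot u=-G(\xi)$. Thus $u(t)=t$ for $0\le t\le1$, and $u$ is nondecreasing until $\xi$ reaches 0. That happens at a time between $\Lambda/4$ and $1+\Lambda/3$. By the reflection symmetries of the equations, $\gamma$ is closed, with period $\Pi\in[\Lambda,2\Lambda]$.

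Along $\gamma$ we have $\log\cosh u=\Lambda\int_{|\xi|}^{1/4}G$. Since $G'$ vanishes for $|\xi|\ge\frac18$, it follows that

$$|\partial_\xi V|=|G'(\xi)|\,(1-y^2)\le Ce^{-\Lambda/4}=Cn^{-3r}\quad\text{on }\gamma.\tag{8}$$

Let $\tau=\Pi/n\le1$, let $\Psi$ be the time-$\tau$ map of the cut-off field, and put

$$Z=\{\gamma((k+\tfrac12)\tau):0\le k<n\}.$$

Then $\Psi$ permutes $Z$ cyclically. On the arc between the first and last points of $Z$ in either half-plane $\pm y>0$, we have $|y|\ge\tanh(\tau/2)\ge\tau/4\ge1/n$. Successive points on such an arc differ in $\xi$ by at least $\tau^2/(4\Lambda)\ge2/n^2$. Since $n\ge1/h$, we may take $\rho=n^{-3}$ in the original coordinates.

Let $Y(t)$ be the $\xi$-derivative of the auxiliary flow at a point of $Z$. It satisfies

$$\frac{d}{dt}(Y-e_0)=DV\,(Y-e_0)+\partial_\xi V,\qquad Y(0)=e_0 .$$

By (8) and Grönwall's inequality, $|D\Psi\,e_0-e_0|\le C\tau\rho^r$ on $Z$. In the original coordinates we also have

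$$\|\Psi-\mathrm{id}\|_{C^{r+1}}\le C\tau h^{-r}\le Ch^{-r}\frac{\log n}{n}.$$

For large $C_1$, these bounds give (6).

### Part (b)

Here each trajectory supplies several points of the ring, one on each lap around a large circle. Use coordinates $(p,z,s)\in\mathbb C\times\mathbb C\times\mathbb R$.

Choose smooth functions $\kappa,\psi$ with values in $[0,1]$. Let $\kappa(s)=0$ for $|s|\le1$ and $\kappa(s)=1$ for $|s|\ge2$. Let $\psi=1$ on $[0,2]$ and $\psi=0$ on $[3,\infty)$. For $R,n\ge1$, define $f$ by $\dot s=\mu\sin s$ and

$$(\dot p,\dot z)=\mu(1-\kappa(s))\Big(\frac{i\psi(|p|/R)\,p}{R},\ \frac{i\psi(|z|)\,z}{nR}\Big)-\frac{\mu\kappa(s)\,(p,z)}{\sqrt{1+|p|^2+|z|^2}} .$$

Any further coordinates obey $\dot y=-\mu\sin y$ and start at 0. Fix the constant $\mu\in(0,1)$ so that $\|f\|_{C^{r+1}}\le\frac12$ for all $R,n\ge1$. The points $(0,0,\pm\pi)$ are sinks.

Set

$$n_0=\lceil C_1h^{-r}\rceil,\qquad K'=\min(K,n_0),\qquad J=\lceil n_0/K'\rceil,\qquad n=K'J\in[n_0,2n_0].$$

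Let $\Theta$ be a multiple of $h$ nearest to $C_2\log(1/h)$, and let $R=\mu\Theta/(2\pi)\ge1$. Trajectory number $k$, for $0\le k<K'$, starts at time $-h$. As long as $|s|\le1$, it is given by

$$p=Re^{2\pi it/\Theta},\qquad z=\frac{\mu h}4e^{2\pi i(kJ+t/\Theta)/n},\qquad\tan\frac s2=(-1)^ke^{\mu(t-(J-1/2)\Theta)} .$$

The formula for $s$ holds at all times. It shows that $|s|$ passes both 1 and 2 between times $(J-1)\Theta$ and $J\Theta$. After that, $(p,z)$ moves radially to 0 from a distance at most $R+1$. A duration $(J+C)\Theta$ therefore suffices for (A3), and this is at most $T$ by hypothesis.

Condition (A2) also holds. The coordinate $|s|$ determines the time, so all samples are distinct, and it separates first samples from last samples by at least $\pi-2$.

Let $U$ be the open ball of radius $\mu h/2$ around $x_c=(R,0,0)$. A sample with $|s|\le1$ whose time is not a multiple of $\Theta$ has

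$$|p-R|\ge2R\sin(\pi h/\Theta)\ge2\mu h/\pi,$$

so it lies outside $U$. The samples at times $0,\Theta,\dots,(J-1)\Theta$ have $|s|\le2e^{-\mu\Theta/2}$. For large $C_2$, they therefore make up $Z=X\cap U$. Their $z$-coordinates are the vertices of a regular $n$-gon, and we may take $\rho=\mu h/(8n)$.

Let $\alpha$ advance $Z$ by one vertex. Let $\Psi$ rotate $z$ by the angle $\frac{2\pi}n\omega\big((x-x_c)/(\mu h)\big)$. Then $\|\Psi-\mathrm{id}\|_{C^{r+1}}\le Ch^{-r}/n\le\varepsilon_0$ for large $C_1$.

Near $Z$, the map $\Psi$ is a rotation that commutes with $f$, so $D\Psi(x)f(x)=f(\Psi x)$ on $Z$. Also $|\Psi x-\alpha x|\le4e^{-\mu\Theta/2}$ and $|f(x)|\ge\mu$ there. Since $\rho\ge ch^{r+1}$, the other two conditions in (6) hold for large $C_2$.

Finally, $\alpha$ sends the last ring point of trajectory 0 to the first ring point of trajectory 1. These have different attractors, so Lemma 9 gives two different clusterings. ∎

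## Appendix D. Proof of Thm. 11 from Sec. 4

Suppose that two experiments, with fields $f,g$ and time-$h$ maps $S,\tilde S$, have the same marked data but different successor maps. The permutation $S^{-1}\tilde S$ of $X^-$ then has a nontrivial cycle $(x_i)_{i\in\mathbb Z}$, with $\tilde Sx_i=Sx_{i+1}$. Put

$$v_i=f(x_i)=g(x_i),\qquad w_i=x_{i+1}-x_i\ne0,\qquad s_i=\frac{\det(v_i,w_i)}{|v_i||w_i|}.$$

We show that $K(1+T)\ge c\,h^{-1}\log(1/h)$.

*Size of the steps.* We have $\tilde Sx_{i+1}-\tilde Sx_i=Sx_{i+2}-Sx_{i+1}$, so (1) gives

$$|w_{i+1}-w_i|\le Ch|w_i|.\tag{9}$$

Since $f=g$ on $X$, we have $|f-g|\le2\operatorname{dist}(\cdot,X)$. Grönwall's inequality then gives

$$|w_i|\le2|\tilde Sx_i-Sx_i|\le Ch\max_{0\le t\le h}\operatorname{dist}(\varphi_tx_i,X)\le Ch^2|v_i|.\tag{10}$$

*Direction of the steps.* We claim that

$$|s_{i+1}-s_i|\le Ch(|s_i|+h).\tag{11}$$

Consider points $x$ and $x+w$, with $v=f(x)$ and $0<|w|\le Ch^2|v|$. Let $s$ be the sine of the angle from $v$ to $w$. Let $v',w',s'$ be the same quantities after both points have flowed for time $h$.

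Write $w=\tau v+q$ with $q\perp v$, so that $|\tau|\le Ch^2$ and $|q|=|s||w|$. By (2), $x+w-\varphi_\tau x=q+O(h^2|w|)$. Since $\varphi_h$ commutes with $\varphi_\tau$, (1) and (2) give

$$w'=\tau v'+q+O\big(h(|s|+h)|w|\big).$$

Take the determinant with $v'$, and use $|v'-v|\le2h|v|$ and $|w'-w|\le2h|w|$. This yields $|s'-s|\le Ch(|s|+h)$.

Apply this estimate to $g$ with the pair $(x_i,x_{i+1})$, and to $f$ with the pair $(x_{i+1},x_{i+2})$. Both applications end at the same pair of samples with the same velocities, hence with the same $s'$. This proves (11).

Let $n=\lfloor c_1h^{-1}\log(1/h)\rfloor$. By (11), for small $c_1$ the quantity $|s_i|+h$ changes by a factor at most $h^{-1/4}$ over $n$ steps in either direction. By (10),

$$|v_i-v_0|\le|x_i-x_0|\le Ch\log(1/h)\,|v_0|\qquad(|i|\le n).\tag{12}$$

*Case 1: $|s_i|\ge h^{3/4}$ for all $i$.* By (11), the $s_i$ all have the same sign, say positive. By (12), $\det(v_0,w_i)\ge\frac12h^{3/4}|v_0||w_i|$ for $0\le i<n$. Summing these inequalities shows that $x_0,\dots,x_n$ are distinct. It also shows that each chord between two of them makes an angle with $v_0$ whose sine is at least $\frac12h^{3/4}$ in absolute value.

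If two of these points lay in the same pass of the first experiment, then (2) and (12) would bound their time difference, and hence this sine, by $Ch\log(1/h)$. That is impossible for small $h$. They therefore lie in different passes, and $n+1\le K(1+4T)$.

*Case 2: some $|s_i|<h^{3/4}$.* Shift the indices so that $i=0$. Then $|s_i|\le2h^{1/2}$ for $|i|\le n$. By (9) and (12), the corresponding $w_i$ either all make an angle $O(h^{1/2})$ with $v_0$, or all make such an angle with $-v_0$.

For $0\le i\le n$, put $z_i=x_i$ in the first situation and $z_i=x_{-i}$ in the second. The numbers $t_i=\langle z_i-x_0,v_0\rangle/|v_0|^2$ increase strictly from 0 in steps of at most $Ch^2$, and

$$|z_i-x_0-t_iv_0|\le Ch^{1/2}t_i|v_0| .$$

Suppose that $t_n>3h$. Then every point of the segment $x_0+[0,3h]v_0$ is within $Ch^{3/2}|v_0|$ of a sample. Whenever $t_i\le h$, the arc $\{\varphi_tz_i:0\le t\le h\}$ is within $Ch^{3/2}|v_0|$ of this segment. For such $i$, (9) and (10) improve the step bound to $t_{i+1}-t_i\le Ch^{5/2}$. It follows that $n\ge ch^{-3/2}$, which is false for small $h$.

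So $t_n\le3h$, and the $n+1$ distinct samples $z_i$ lie within $4h|v_0|$ of $x_0$. Lemma 6 gives $n+1\le25K(1+4T)$.

In both cases $K(1+T)\ge c\,h^{-1}\log(1/h)$, as required. ∎
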